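# Unlimited Sensing Above the Landau Rate:

Claude

*Autonomous unpublished manuscript*

## Exact Multiband Recovery and the Optimal Noise Exponent for Almost All Delays

**Abstract**

Multiband signals occupy a small part of a wide spectrum and often have a large dynamic range. Guo, Shtendel and Bhandari showed that a finite-energy signal with $K$ known bands can be recovered from $K+h$ delayed channels of modulo samples. For fixed delays, their overhead $h$ grows logarithmically with the dynamic range. We remove this overhead. When the delay spacing is less than half the Nyquist interval, the folded samples determine every finite-energy signal if and only if the unfolded samples do and the aggregate rate exceeds the Landau rate.

Our main result concerns bounded noise. Let $\gamma>1$ be the ratio of the aggregate rate to the Landau rate, $\lambda$ the folding threshold, and $A\ge\lambda$ an amplitude bound. For almost every choice of delays and every $\alpha>1/(\gamma-1)$, a recursion with logarithmic memory unfolds all finite-energy signals with a known spectrum under noise up to $c\lambda(\lambda/A)^{\alpha}$. The reconstruction error is proportional to the noise if the number of aliases never exceeds the number of channels. No sampling pattern of the same rate, with any decoder, achieves this with an exponent below $1/(\gamma-1)$. For unknown carriers in a sufficiently wide range, and at least $2K$ channels each faster than the width of one band, the critical exponent is $2/(\gamma-2)$.

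**Keywords** Landau rate, linear prediction, modulo sampling, multiband, periodic nonuniform sampling.

# Contents

1. Introduction
2. Exact Multiband Recovery Above the Landau Rate
3. Multiband Recovery Under Noise
4. Limits of Recovery
5. Conclusions

## 1 Introduction

The cost of digitizing a signal depends on how often it is sampled and on how many bits each sample takes. Spectral gaps allow a lower rate, and amplitude folding allows fewer bits. This paper determines how far the two savings can be combined.

**Multiband Sampling.** A *multiband set* $\Sigma=-\Sigma$ is a finite union of compact intervals of positive length. Let $\mathsf{PW}_\Sigma$ be the space of real finite-energy signals with spectrum in $\Sigma$, and put $\Omega_{\max}=\max\Sigma$. The model of [1] is the *$K$-band set*

$$\Sigma=\bigcup_{k=0}^{K-1}[\omega_k-\Omega,\ \omega_k+\Omega],\tag{1}$$

with non-overlapping bands. Stable sampling requires at least the Landau rate $|\Sigma|/2\pi$ [2]. Periodic nonuniform sampling approaches this rate for known spectra [3], and twice this rate for unknown spectra [4]. For $L$ channels of period $T$, the aggregate rate divided by the Landau rate is

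$$\gamma=\frac{2\pi L}{T|\Sigma|},\qquad\text{which equals }\ \frac{\pi L}{K\Omega T}\ \text{ for (1).}\tag{2}$$

**The Unlimited Sensing Framework.** A modulo converter [5] records $\mathscr M_\lambda(g)$, the representative of $g$ modulo $2\lambda$ in $[-\lambda,\lambda)$. Guo, Shtendel and Bhandari [1, Theorem 1] sample it at the times $nT+lT_d$, $0\le l<L$, with $T/T_d$ an integer. Under a Kruskal-rank condition, they recover $g$ in the model (1) when

$$T_d<\frac1{\Omega_{\max}},\qquad \frac{\pi}{\min_k|\omega_k|-\Omega}<T\le\frac\pi\Omega,\qquad L\ge K+h,\qquad h=\left\lceil\frac{\ln(\lambda/\|g\|_\infty)}{\ln(\Omega_{\max}T_d)}\right\rceil.\tag{3}$$

**Motivation, Challenges and Related Work.** Under (3), a larger dynamic range requires more channels or a smaller $T_d$. This remains so for the relaxed count $L\ge\max(h,K)+1$ discussed in [1]. Whenever $\|g\|_\infty>\lambda$, one also has $\gamma\ge1+1/K$. Three questions follow.

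- Q1 Can one fixed sampler, arbitrarily close to the Landau rate, handle every dynamic range?
- Q2 How much noise can be tolerated at a given aggregate rate?
- Q3 Can a different sampler or decoder tolerate more?

For lowpass signals, any rate above Nyquist gives uniqueness [6], and Romanov and Ordentlich [7] obtain recovery by linear prediction. Romero and Shafkulovska [8] extend uniqueness to nonuniform sets of density above Nyquist. They prove stability on energy-bounded classes and show that, for uniform samples, it fails without a prior bound.

The closest work on Q2 is by Ordentlich et al. [9]. They obtain a near-optimal trade-off between bits and oversampling for a uniformly sampled Gaussian lowpass process. Their multi-channel scheme has an additional loss from integer-forcing decoding. For multiband signals, the single-channel method of [10] needs an alias-free rate and $T<1/(2^{K-1}e\Omega)$. Unknown carriers are treated in [11] when all bands share one baseband waveform.

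The difficulty with several channels is that a determinant computation controls only the *product* of their prediction errors. A common threshold $\lambda$ must exceed the *largest* error. The two can behave very differently: in Section 2 we exhibit a pattern with $\gamma=3/2$ that fails even without noise.

**Contributions.** All results concern finite-energy signals.

1. **Exact recovery.** For the delays $lT_d$ with $T_d\Omega_{\max}<\pi/2$, Theorem 1 gives a necessary and sufficient condition. In the model (1), $K$ channels suffice whenever $T<\pi/\Omega$, that is, for every $\gamma>1$.
2. **Noise tolerance.** For almost all delays, Theorem 2 attains every noise exponent above $1/(\gamma-1)$. The main new step, Lemma 5, shows that almost all delays divide the prediction cost equally among the channels.
3. **Optimality.** Theorem 3 shows that no smaller exponent permits an error proportional to the noise. Corollary 1 gives the corresponding result for unknown carriers.

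**Notation.** We write $\mathbb I_L=\{0,\dots,L-1\}$, $\operatorname{sinc}u=(\sin u)/u$, $\widehat g(\omega)=\int g(t)e^{-\jmath\omega t}dt$ and $\Sigma_\delta=\Sigma+[-\delta,\delta]$. Signals in $\mathsf{PW}_\Sigma$ are continuous and tend to zero at $\pm\infty$. The reproducing kernel of $\Sigma$ is $\kappa(t)=\frac1{2\pi}\int_\Sigma e^{\jmath\omega t}d\omega$, so that $g(s)=\langle g,\kappa_s\rangle$ with $\kappa_s=\kappa(\cdot-s)$. In all proofs, time is rescaled so that $T=1$.

## 2 Exact Multiband Recovery Above the Landau Rate

**Sampling Architecture.** Let the delays $\tau_0,\dots,\tau_{L-1}$ be distinct modulo $T$, and put $\Lambda=\{nT+\tau_l:n\in\mathbb Z,\ l\in\mathbb I_L\}$. Let $\Delta>0$ be the least distance between two points of $\Lambda$. The data satisfy

$$y(t)\in g(t)+w(t)+2\lambda\mathbb Z,\qquad |w(t)|\le\eta,\qquad t\in\Lambda.\tag{4}$$

This covers bounded noise before or after folding, including quantization error.

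The active aliases at frequency $\omega$ are $\mathcal S_\omega=\{p\in\mathbb Z:\omega+2\pi p/T\in\Sigma\}$, and their number is $m_\Sigma(\omega)$. The set $\mathcal S_\omega$ is piecewise constant, and the mean of $m_\Sigma$ over a period is $L/\gamma$. For $T=1$, Poisson summation gives, locally in $\mathbf L_2$,

$$X_l(\omega):=\sum_n g(n+\tau_l)e^{-\jmath\omega(n+\tau_l)}=\sum_{p\in\mathcal S_\omega}e^{\jmath2\pi p\tau_l}\,\widehat g(\omega+2\pi p).\tag{5}$$

**Unfolding by Prediction.** A *$(\Gamma,\beta)$-predictor with memory $M$* is a family of real numbers $c_{t,s}=c_{t+T,s+T}$, indexed by $t\in\Lambda$ and $s\in\Lambda\cap[t-MT,t)$, such that

$$\sum_s|c_{t,s}|\le\Gamma,\qquad \Big|g(t)-\sum_sc_{t,s}g(s)\Big|\le\beta\|g\|_\infty\quad\text{for all }g\in\mathsf{PW}_\Sigma.$$

By shift invariance, it is enough to construct it at one time $t$ in each channel. We use it in the recursion of [7], [9].

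> **Algorithm 1: Unfolding by Prediction**
>
> **Input:** data $y$, a predictor, and a starting time $t_\star$.
>
> 1. For $t<t_\star$, set $x(t)=\mathscr M_\lambda(y(t))$.
> 2. For $t\ge t_\star$, in increasing order, compute $\xi=\sum_sc_{t,s}x(s)$ and set $x(t)=\xi+\mathscr M_\lambda(y(t)-\xi)$.
>
> **Output:** the sequence $x$ on $\Lambda$.

**Lemma 1.** *Let $g\in\mathsf{PW}_\Sigma$ with $\|g\|_\infty\le A$, and suppose that $(1+\Gamma)\eta+\beta A<\lambda$. For every sufficiently early $t_\star$, Algorithm 1 returns $x=g+w$ on $\Lambda$.*

*Proof.* Since $\eta<\lambda$ and $g$ vanishes at $-\infty$, we have $|g+w|<\lambda$ at all early times. There $\mathscr M_\lambda(y)=g+w$. If $x=g+w$ before time $t$, then $|g(t)+w(t)-\xi|\le\beta A+\Gamma\eta+\eta<\lambda$. Hence $x(t)=g(t)+w(t)$. □

The output is thus eventually constant as $t_\star\to-\infty$. We take this limit as the output, so no decay rate has to be known.

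**Theorem 1.** *Let $\Sigma$ be a multiband set. Let the delays $\tau_l=lT_d$ be distinct modulo $T$, with $0<T_d\Omega_{\max}<\pi/2$. The following are equivalent.*

*(i) Every $g\in\mathsf{PW}_\Sigma$ is determined by $\{\mathscr M_\lambda(g(t))\}_{t\in\Lambda}$.*

*(ii) $m_\Sigma\le L$ almost everywhere, and $\gamma>1$.*

*In that case, for every $A>0$ there is a finite-memory predictor with which Algorithm 1 unfolds the noiseless samples of all signals with $\|g\|_\infty\le A$.*

*In the model (1), condition (ii) holds if $L\ge K+1$ and $T\le\pi/\Omega$, or if $L\ge K$ and $T<\pi/\Omega$.*

*Proof.* The matrix in (5) is the Vandermonde matrix $[z_p^l]$ with nodes

$$z_p=e^{\jmath2\pi pT_d}=e^{-\jmath\omega T_d}e^{\jmath(\omega+2\pi p)T_d},\qquad p\in\mathcal S_\omega.$$

Since $|\omega+2\pi p|T_d<\pi/2$, the nodes are distinct and lie in the half-plane $\operatorname{Re}(ze^{\jmath\omega T_d})>0$. In particular, the matrix has rank $\min(L,m_\Sigma(\omega))$.

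**Necessity.** Suppose that $m_\Sigma>L$ on a set of positive measure. Choose an interval $I$ of length less than $2\pi$ on which $\mathcal S_\omega$ is constant and has more than $L$ elements. Take a nonzero null vector $(b_p)$ of the matrix. Set $\widehat g(\omega+2\pi p)=b_p$ for $\omega\in I$ and $p\in\mathcal S_\omega$, and $\widehat g=0$ elsewhere. By (5), $g$ vanishes on $\Lambda$, so its real or imaginary part contradicts (i).

Now suppose that $m_\Sigma\le L$ a.e. and $\gamma\le1$. Then $m_\Sigma=L$ a.e., because its mean is $L/\gamma$. Off a null set, (5) involves finitely many invertible matrices on $[0,2\pi)$. We can therefore solve it there with $X_0=2\lambda$ and $X_l=0$ for $l\ge1$. The signal $\operatorname{Re}g$ equals $2\lambda$ at $t=0$ and vanishes on the rest of $\Lambda$, again contradicting (i).

**An Annihilator Involving Every Channel.** Assume (ii). Choose $\delta>0$ with $|\Sigma_\delta|<2\pi L$ and $T_d(\Omega_{\max}+\delta)<\pi/2$. On some interval $I$, the active set of $\Sigma_\delta$ is a fixed set $\mathcal S$ of size $m<L$. Its nodes lie in an open half-plane whose boundary contains the origin. Pick any $z_*$ in that half-plane and put

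$$q(z)=(z-z_*)^{L-1-m}\prod_{p\in\mathcal S}(z-z_p)=\sum_{l=0}^{L-1}v_lz^l.$$

By the Gauss–Lucas theorem, the zeros of $q^{(l)}$ lie in the same half-plane for $0\le l\le L-1$. Hence $v_l=q^{(l)}(0)/l!\ne0$ for every $l$. Applying (5) to $f\in\mathsf{PW}_{\Sigma_\delta}$ gives $\sum_lv_lX_l=0$ a.e. on $I$.

**Prediction from the Past.** Fix $t_0\in\Lambda$, and suppose that $f\in\mathsf{PW}_{\Sigma_\delta}$ vanishes on $\Lambda\cap(-\infty,t_0)$. The function

$$u(t)=\sum_{n,l}v_lf(n+\tau_l)\,\mathbf 1_{[0,\Delta)}(t-n-\tau_l)$$

belongs to $\mathbf L_2$ and is supported on a half-line. Its transform $\widehat{\mathbf 1}_{[0,\Delta)}\sum_lv_lX_l$ vanishes a.e. on $I$. The transform of a nonzero $\mathbf L_2$ function supported on a half-line is nonzero a.e. [12, Ch. II, §4]. Thus $u=0$, and so $f(t_0)=0$.

It follows that, for the kernel of $\Sigma_\delta$, $\kappa_{t_0}$ lies in the closed span of $\{\kappa_s:s\in\Lambda,\ s<t_0\}$. Given $\varepsilon>0$, choose a finite sum with $\|\kappa_{t_0}-\sum_sb_s\kappa_s\|_2\le\varepsilon$. For $g\in\mathsf{PW}_\Sigma$, pair this difference with $g(t)\operatorname{sinc}(\delta(t-t_0))\in\mathsf{PW}_{\Sigma_\delta}$ to obtain

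$$\Big|g(t_0)-\sum_sb_s\operatorname{sinc}(\delta(s-t_0))\,g(s)\Big|\le\varepsilon\sqrt{\pi/\delta}\,\|g\|_\infty.$$

So there are predictors with arbitrarily small $\beta$. Lemma 1 recovers the samples, and (5), which has full column rank a.e., recovers $\widehat g$. Any two signals share an amplitude bound $A$, so (i) follows.

Finally, in the model (1), $T\le\pi/\Omega$ implies $m_\Sigma\le K$ a.e. The last assertion then follows from (2). □

**Aggregate Sampling Condition.** Theorem 1 answers Q1. Taking $L=K$ and $T=\pi/(\gamma\Omega)$ realizes any $\gamma>1$ with a sampler that does not depend on the dynamic range. The spectral gap at zero, the integrality of $T/T_d$ and the Kruskal-rank hypothesis of [1] are not needed.

**Sharpness of the Delay Condition.** Let $k\ge1$ be an integer, and take $T=1$, $L=3$, $T_d=1/(4k)$ and

$$g(t)=2\lambda\operatorname{sinc}(\pi(t-T_d))\sin(2\pi kt).$$

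This signal fits (1) with $K=2$ and $\Omega=\pi$, so (ii) holds with $\gamma=3/2$. It equals $2\lambda$ at $T_d$ and vanishes on the rest of $\Lambda$, so (i) fails. Here $T_d\Omega_{\max}=\pi/2+\pi/(4k)$. The constant $\pi/2$ in Theorem 1 therefore cannot be increased.

## 3 Multiband Recovery Under Noise

The preceding proof gives no bound on the noise gain $\Gamma$. We now obtain a gain of optimal order. The example above shows that some delay vectors must be excluded.

**Theorem 2.** *Fix $T$ and $L$. For Lebesgue-almost every $\tau\in[0,T)^L$, the following holds for every multiband set $\Sigma$ with $\gamma>1$ and every $\alpha>1/(\gamma-1)$, with constants $c,C>0$ depending only on $T,\tau,\Sigma,\alpha$.*

*For all $A\ge\lambda>0$, there is a predictor with memory at most $C(1+\ln(A/\lambda))$ with which Algorithm 1 returns $g+w$ on $\Lambda$ whenever*

$$g\in\mathsf{PW}_\Sigma,\qquad\|g\|_\infty\le A,\qquad\eta\le c\,\lambda\,(\lambda/A)^{\alpha}.\tag{6}$$

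*If also $m_\Sigma(\omega)\le L$ for every $\omega$, then a fixed linear interpolation of the output gives $\widetilde g$ with $\|\widetilde g-g\|_\infty\le C\eta$.*

*In the model (1), both conditions on $\Sigma$ hold if $L\ge K$ and $T<\pi/\Omega$.*

The interpolation step is a standard multi-coset argument (cf. [3]). We include it because the noise need not be square-summable.

**Lemma 2.** *Suppose that the matrix in (5) has full column rank for every $\omega$. Then there are real Schwartz functions $s_l$ such that $g(t)=\sum_{n,l}g(n+\tau_l)s_l(t-n-\tau_l)$ for all $g\in\mathsf{PW}_\Sigma$.*

*Proof.* For $\omega_0\in\Sigma$, choose $v\in\mathbb C^L$ such that $\sum_lv_le^{\jmath2\pi p\tau_l}$ equals $1$ for $p=0$ and $0$ for the other $p\in\mathcal S_{\omega_0}$. Since $\Sigma$ is compact, $\mathcal S_\omega\subseteq\mathcal S_{\omega_0}$ near $\omega_0$. Hence $\sum_lv_lX_l=\widehat g$ there.

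Combine finitely many such vectors using smooth cutoffs, supported in these neighborhoods, whose sum is one on $\Sigma$. This gives smooth compactly supported functions $\widehat s_l$ with $\sum_l\widehat s_lX_l=\widehat g$. Invert the Fourier transform and take real parts. □

The rest of Theorem 2 follows from the next statement.

**Proposition 1.** *For almost every $\tau\in[0,T)^L$, every multiband set $\Sigma$ and every $\theta>1/\gamma$, there are positive integers $a,N_0$ with the following property. For each integer $N\ge N_0$, there is an $(e^{\theta N},e^{-(1-\theta)N})$-predictor with memory $aN$.*

We split its proof into three sub-problems. P1 bounds the total prediction cost. P2 divides it equally among the channels, at the price of using a few future samples. P3 removes those samples.

**Prediction Cost.** Fix a multiband set $\Sigma'$ with kernel $\kappa$, and a positive integer $a$. Put

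$$M=aN,\qquad r=\lceil\sqrt N\rceil,\qquad W=\mathbb I_M\times\mathbb I_L.$$

Implied constants below are independent of $N$. For $\tau\in\mathbb R^L$ and an index $i=(n,l)$, let $t_i=n+\tau_l$ and

$$\mathbf u_i=(\mathbf e_i,\ e^N\kappa_{t_i})\in\ell_2(\mathbb Z\times\mathbb I_L)\oplus\mathbf L_2,$$

where $\mathbf e_i$ is a coordinate vector. For a finite index set $Y$, the logarithm of the Gram determinant is

$$H(Y)=H(Y;\tau)=\ln\det\big(\mathbf I+e^{2N}[\kappa(t_i-t_j)]_{i,j\in Y}\big).$$

For $i\notin Y$, the Gram–Schmidt formula gives

$$\nu(i\mid Y):=H(Y\cup\{i\})-H(Y)=\ln\min_{b\in\mathbb R^Y}\Big(1+\sum_{j}b_j^2+e^{2N}\Big\|\kappa_{t_i}-\sum_{j}b_j\kappa_{t_j}\Big\|_2^2\Big).\tag{7}$$

This is the noise-aware prediction criterion of [9]. The following standard properties (cf. [13]) can be read from (7):

- $\nu(i\mid Y)$ does not increase when $Y$ is enlarged.
- It is unchanged when all time indices are shifted by the same integer.
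- It satisfies $0\le\nu(i\mid Y)\le\ln(1+e^{2N}\kappa(0))=O(N)$, uniformly in $\tau$.

### 3.1 Sub-Problem P1: Bounding the Total Cost

**Overview.** On a long interval, a multiband signal is close to a trigonometric polynomial with about the Landau number of terms. We quantify this by windowing and periodization, a device also used in [14].

**Lemma 3.** *Let $\delta,M>0$, let $N\ge1$ be an integer, and put $R=32N/\delta$. There is a function $\varphi$ with spectrum in $[-\delta,\delta]$ and $0\le\varphi\le1$ such that*

$$\varphi\ge1-e^{-N}\ \text{ on }[0,M],\qquad \varphi(t)\le e^{-N}(R/d)^2\ \text{ if }d:=\operatorname{dist}(t,[0,M])\ge R.$$

*Proof.* Put $k=2N+2$, and let $\varrho$ be the probability density proportional to $\operatorname{sinc}^k(\delta t/k)$. Its spectrum lies in $[-\delta,\delta]$. Integrating over $|u|\le1/k$ shows that $\int\operatorname{sinc}^ku\,du\ge1/k$. Also, $\int_{|u|>U}\operatorname{sinc}^ku\,du\le2U^{1-k}/(k-1)$.

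For $s\ge R/2$, we have $\delta s/k\ge4(2s/R)$, and therefore

$$\int_{|t|>s}\varrho\le4(\delta s/k)^{1-k}\le e^{-N}\Big(\frac R{2s}\Big)^2.$$

Take $\varphi=\mathbf 1_{[-R/2,\,M+R/2]}*\varrho$, and apply this bound with $s=R/2$ and with $s=d/2$. □

**Lemma 4.** *For every $\delta>0$, uniformly in $\tau\in[0,1]^L$,*

$$\frac{H(W)}{LM}\le2\theta'N+O(\ln N),\qquad\theta':=\frac{|\Sigma'_\delta|}{2\pi L}\Big(1+\frac{32}{a\delta}\Big).\tag{8}$$

*Proof.* Let $f\in\mathsf{PW}_{\Sigma'}$ with $\|f\|_2\le1$, so that $\|f\|_\infty\le\sqrt{\kappa(0)}$. With $P=M+R$, put $G=\sum_{k\in\mathbb Z}(f\varphi)(\cdot+kP)$. The Fourier coefficients of $G$ vanish at frequencies outside $\Sigma'_\delta$. Thus $G$ belongs to a fixed real space of dimension

$$d\le\frac{|\Sigma'_\delta|P}{2\pi}+O(1)=\theta'LM+O(1).$$

For $t\in[0,M]$ and $k\ne0$, the point $t+kP$ is at distance at least $|k|R$ from $[0,M]$. Lemma 3 gives, on $[0,M]$,

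$$|f-G|\le(1+\pi^2/3)e^{-N}\sqrt{\kappa(0)}\le5e^{-N}\sqrt{\kappa(0)}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the map $f\mapsto(f(t_i))_{i\in W}$. All these times lie in $[0,M]$. Hence $\sigma_1^2\le\kappa(0)LM$ and $\sigma_j^2\le25e^{-2N}\kappa(0)LM$ for $j>d$. It follows that

$$H(W)=\sum_{j=1}^{LM}\ln(1+e^{2N}\sigma_j^2)\le2Nd+O(N\ln N).\qquad\square$$

### 3.2 Sub-Problem P2: Balancing the Channels

**Overview.** Let $W_l$ be $W$ with the last $r$ indices of channel $l$ removed. We compare the costs

$$D_l=H(W)-H(W_l),$$

which may be of order $rN$. Relabeling the channels shows that the *maximum* of $H(W_l;\tau)$ over $\tau\in[0,1]^L$ does not depend on $l$. We will show that almost every $\tau$ comes within $o(rN)$ of this maximum.

We use two classical results.

**(a) Poisson inequality** [12, Ch. II, §4]. If $F$ is entire and $|F(z)|\le C_Fe^{b|\operatorname{Im}z|}$ for some constant $C_F$, then for $y\neq0$,

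$$\ln|F(x+\jmath y)|\le b|y|+\frac1\pi\int_{\mathbb R}\frac{|y|\ln|F(s)|}{(s-x)^2+y^2}\,ds.$$

This is the inequality for bounded analytic functions in a half-plane, applied to $F(z)e^{\pm\jmath bz}$.

**(b) Cartan–Levin estimate** [15, Ch. I, Theorem 11]. Let $F$ be analytic in $|z|\le2e$ with $F(0)=1$, and let $0<\varepsilon\le1$. In $|z|\le1$, outside discs whose radii sum to at most $4\varepsilon$,

$$\ln|F(z)|\ge-\Big(2+\ln\frac{3e}{2\varepsilon}\Big)\ln\max_{|\zeta|\le2e}|F(\zeta)|.$$

**Lemma 5.** *For almost every $\tau\in[0,1]^L$, we have $\max_{l,l'}|D_l-D_{l'}|=O(N\ln^2N)$ as $N\to\infty$.*

*Proof.* Exchanging $\tau_l$ and $\tau_{l'}$ turns $H(W_l;\tau)$ into $H(W_{l'};\tau)$. Hence

$$H_*=\max_{\tau\in[0,1]^L}H(W_l;\tau)$$

is independent of $l$. Fix $l$ and a maximizer $\tau^*$. For $\tau'\in[0,1]^L$, define

$$F(z)=e^{-H_*}\det\big(\mathbf I+e^{2N}[\kappa(t_i-t_j)]_{i,j\in W_l}\big)\quad\text{at }\ \tau=\tau^*+z(\tau'-\tau^*).$$

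Then $F$ is entire, positive on $\mathbb R$, and $F(0)=1$. All estimates below are uniform in $\tau'$.

**Growth on the Real Line.** For real $s$, write $\tau^*+s(\tau'-\tau^*)=\tau^\circ+k$, where $\tau^\circ\in[0,1)^L$ and $k\in\mathbb Z^L$. Then $|k_j|\le|s|+2$ for every $j$.

Let $W_l^k$ be obtained from $W_l$ by shifting the time indices of channel $j$ by $k_j$, for each $j$. In each channel, the time indices of $W_l$ form an interval of at most $M$ integers. So $W_l^k\setminus W_l$ has at most $L\min(|s|+2,M)$ elements. Since $0\le\nu\le O(N)$,

$$H(W_l;\tau^\circ+k)=H(W_l^k;\tau^\circ)\le H(W_l\cup W_l^k;\tau^\circ)\le H_*+O(N)\min(|s|+2,M).$$

That is,

$$\ln F(s)\le O(N)\min(|s|+2,M).\tag{9}$$

**Growth in a Disc.** Put $\Omega'=\max\Sigma'$. Since $|\kappa(z)|\le\kappa(0)e^{\Omega'|\operatorname{Im}z|}$, expanding the determinant shows that (a) applies with $b=2\Omega'LM=O(N)$.

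Let $|x+\jmath y|\le2e<6$ with $y\ne0$. Then $\min(|s|+2,M)\le8+\min(|s-x|,M)$. The Poisson measure of $\{|s-x|>u\}$ is at most $2|y|/(\pi u)\le4/u$. Consequently, the Poisson mean of $\min(|s-x|,M)$ is at most $1+4\ln M$. By (9), (a) and continuity,

$$\ln\max_{|z|\le2e}|F(z)|=O(N\ln N).$$

**Measure of the Exceptional Delays.** Apply (b) with $\varepsilon=N^{-2}$. There is a constant $C_1$ such that, for $N\ge2$, we have $\ln F(s)\ge-C_1N\ln^2N$ on $[0,1]$ outside a set of length at most $8N^{-2}$. Define

$$E_{N,l}=\{\tau\in[0,1]^L:H(W_l;\tau)<H_*-C_1N\ln^2N\}.$$

This set occupies at most a fraction $8N^{-2}$ of each segment from $\tau^*$ to another point of the cube. Integration in polar coordinates about $\tau^*$ gives $|E_{N,l}|\le8LN^{-2}$.

By the Borel–Cantelli lemma, almost every $\tau$ lies in only finitely many of the sets $E_{N,l}$. For such $\tau$ and large $N$, all the numbers $H(W_l;\tau)$ lie in $[H_*-C_1N\ln^2N,\ H_*]$. □

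For $(n,l)\in W$, define $Y_{n,l}=W\setminus\{(n',l):n'\ge n\}$. This set contains the past of channel $l$ and all samples of the other channels in $W$.

**Lemma 6.** *For almost every $\tau\in[0,1]^L$, each $l$ and all large $N$, there is an integer $n\in[M-r,M)$ with*

$$\nu\big((n,l)\mid Y_{n,l}\big)\le\frac{H(W)}{LM}+O(\sqrt N\ln^2N).$$

*Proof.* Order $W$ lexicographically, and let $\nu_{n,l}$ be the cost (7) of $(n,l)$ given its predecessors. Then $\sum_{n,l}\nu_{n,l}=H(W)$. By shift invariance and monotonicity, $\nu_{n,l}$ is non-increasing in $n$.

The predecessors of $(n,l)$ belong to $Y_{n,l}$. Therefore

$$D_l=\sum_{n=M-r}^{M-1}\nu\big((n,l)\mid Y_{n,l}\big)\le\sum_{n=M-r}^{M-1}\nu_{n,l}\le\frac rM\sum_{n=0}^{M-1}\nu_{n,l}.\tag{10}$$

Summing over $l$ gives $\sum_lD_l\le rH(W)/M$. Lemma 5 now implies $D_l\le rH(W)/(LM)+O(N\ln^2N)$ for every $l$. Choose the smallest of the $r$ terms in the first sum of (10). □

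### 3.3 Sub-Problem P3: Removing the Future Samples

**Overview.** The estimate supplied by Lemma 6 uses $O(\sqrt N)$ future samples. We cancel them with a narrowband multiplier, at a cost of $e^{o(N)}$.

*Proof of Proposition 1.* There are countably many pairs $(\Sigma',a)$ in which $\Sigma'$ has rational endpoints. Fix $\tau\in[0,1)^L$ with distinct entries such that Lemma 6 holds for all these pairs. Almost every $\tau$ qualifies.

Let $\Sigma$ and $\theta>1/\gamma=|\Sigma|/(2\pi L)$ be given. Choose $\delta\in(0,1]$ with $|\Sigma_{3\delta}|<2\pi L\theta$, and a multiband set $\Sigma'$ with rational endpoints such that $\Sigma_\delta\subseteq\Sigma'\subseteq\Sigma_{2\delta}$. Then take $a$ so large that $\theta'<\theta$ in (8).

Fix a channel $l$, take $n$ from Lemma 6, and write $t_0=n+\tau_l$ and $Y=Y_{n,l}$. By Lemmas 4 and 6, the minimizer $b$ in (7) satisfies

$$\|b\|_2\le e^{\theta'N+o(N)},\qquad\Big\|\kappa_{t_0}-\sum_{j\in Y}b_j\kappa_{t_j}\Big\|_2\le e^{-(1-\theta')N+o(N)}.\tag{11}$$

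Let $J=\{j\in Y:t_j\ge t_0\}$. Then $|J|\le Lr$, and $\Delta\le t_j-t_0\le r$ for $j\in J$. Define

$$\psi(t)=\operatorname{sinc}\frac{\delta(t-t_0)}2\ \prod_{j\in J}\frac{\sin\big(\delta(t-t_j)/(2Lr)\big)}{\sin\big(\delta(t_0-t_j)/(2Lr)\big)}.$$

This function has spectrum in $[-\delta,\delta]$, equals one at $t_0$, and vanishes at $t_j$ for $j\in J$. Each denominator has modulus at least $\delta\Delta/(\pi Lr)$. Hence

$$\|\psi\|_\infty+\|\psi\|_2\le\big(1+\sqrt{2\pi/\delta}\big)\Big(\frac{\pi Lr}{\delta\Delta}\Big)^{Lr}=e^{O(\sqrt N\ln N)}.\tag{12}$$

Set $c_{t_0,t_j}=b_j\psi(t_j)$. These coefficients vanish unless $0\le t_j<t_0$, so the memory is at most $M$. By (11) and (12),

$$\sum_j|c_{t_0,t_j}|\le\sqrt{LM}\,\|b\|_2\|\psi\|_\infty\le e^{\theta'N+o(N)}.$$

For $g\in\mathsf{PW}_\Sigma$, the product $g\psi$ lies in $\mathsf{PW}_{\Sigma'}$, and $\|g\psi\|_2\le\|g\|_\infty\|\psi\|_2$. Therefore

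$$\Big|g(t_0)-\sum_jc_{t_0,t_j}g(t_j)\Big|=\Big|\Big\langle g\psi,\ \kappa_{t_0}-\sum_jb_j\kappa_{t_j}\Big\rangle\Big|\le e^{-(1-\theta')N+o(N)}\|g\|_\infty.$$

Since $\theta'<\theta$, both required bounds hold in every channel for all large $N$. □

*Proof of Theorem 2.* Put $\theta=\alpha/(1+\alpha)$, so that $1/\gamma<\theta<1$. In Proposition 1, take the least $N\ge N_0$ with $e^{-(1-\theta)N}A\le\lambda/2$. Then

$$N\le N_0+1+\frac{\ln(2A/\lambda)}{1-\theta},\qquad\Gamma=e^{\theta N}\le e^{N_0+1}(2A/\lambda)^\alpha.$$

The first inequality bounds the memory. With $c=e^{-N_0-1}2^{-\alpha}/5$, condition (6) gives $(1+\Gamma)\eta\le2\Gamma\eta<\lambda/2$. Lemma 1 then yields $x=g+w$.

For distinct integers $p_0,\dots,p_{L-1}$, the determinant $\det[e^{\jmath2\pi p_j\tau_l}]$ is a nonzero trigonometric polynomial in $\tau$. We discard the zero sets of these countably many polynomials, whose union is null. If $m_\Sigma\le L$ everywhere, Lemma 2 now applies. The signal $\widetilde g(t)=\sum_{n,l}x(n+\tau_l)s_l(t-n-\tau_l)$ satisfies

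$$\|\widetilde g-g\|_\infty\le\eta\,\sup_t\sum_{n,l}|s_l(t-n-\tau_l)|\le C\eta.$$

In the model (1), $T<\pi/\Omega$ gives $m_\Sigma\le K$ everywhere, and $L\ge K$ then gives $\gamma>1$. □

**Design Rule for the Bit Budget.** A uniform $B$-bit quantizer on $[-\lambda,\lambda)$ has $\eta=\lambda2^{-B}$. For any fixed $\theta\in(1/\gamma,1)$, condition (6) with $\alpha=\theta/(1-\theta)$ reads

$$B\ge\theta\log_2(A/\eta)+O(1).$$

A conventional converter needs about $\log_2(A/\eta)$ bits for the same error per sample. Folding thus divides the bit depth by a factor arbitrarily close to $\gamma$ as $A/\eta\to\infty$.

**Scope.** Theorem 2 applies almost surely after the delays $lT_d$ are perturbed by any random vector with a density, however small the perturbation. It does not assert the optimal exponent for the unperturbed progression, and its constants are not explicit. The finite-energy assumption, also made in [1], is what starts the recursion. No bound on the energy is required.

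## 4 Limits of Recovery

### 4.1 A Lower Bound for Every Sampler

The next result answers Q3. It uses a packing argument in the style of Kolmogorov and Tikhomirov [16]. The bound does not depend on the positions of the samples, so it also covers delays chosen as functions of $A$, $\lambda$ and $\eta$.

**Theorem 3.** *Let $\Sigma$ be a multiband set, and let $\Lambda$ be any set with at most $L$ points in each interval $[nT,(n+1)T)$. Define $\gamma$ by (2). Let $A>0$, $0<\eta<\lambda$ and*

$$0<D<A\lceil\lambda/\eta\rceil^{-\gamma}.$$

*There are $g_1,g_2\in\mathsf{PW}_\Sigma$ with $\|g_i\|_\infty\le A$, and noise sequences with $|w_i|\le\eta$, such that*

$$\|g_1-g_2\|_\infty\ge D,\qquad \mathscr M_\lambda(g_1)+w_1=\mathscr M_\lambda(g_2)+w_2\ \text{ on }\Lambda.$$

*Hence every decoder has worst-case uniform error at least $\frac A2\lceil\lambda/\eta\rceil^{-\gamma}$.*

*Proof.* Put $Q=\lceil\lambda/\eta\rceil$ and choose $D'\in(D,AQ^{-\gamma})$. Then $(A/D')^{|\Sigma|/2\pi}>Q^L$. Shrinking the bands slightly gives a multiband set $\Sigma^-$ and $\delta>0$ with

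$$\Sigma^-_\delta\subseteq\Sigma,\qquad(A/D')^{|\Sigma^-|/2\pi}>Q^L.\tag{13}$$

Fix $N$ such that $Ae^{-N}\le\eta$ and $(1-e^{-N})D'\ge D$. For a large integer $M$, take $\varphi$ and $R$ from Lemma 3. Note that $R$ does not depend on $M$.

**Counting Signals.** The real trigonometric polynomials with frequencies in $\Sigma^-\cap(2\pi/M)\mathbb Z$ form a space of dimension $d\ge|\Sigma^-|M/2\pi-O(1)$. Equip it with the uniform norm. The balls of radius $D'$ around a maximal $D'$-separated subset of the ball of radius $A$ cover that ball. Comparing volumes, this subset has at least $(A/D')^d$ elements $G$.

The signals $G\varphi$ lie in $\mathsf{PW}_\Sigma$ and are bounded by $A$. Since each $G$ has period $M$, any two of these signals differ by at least $(1-e^{-N})D'\ge D$ somewhere on $[0,M]$.

**Counting Observations.** Divide $[-\lambda,\lambda)$ into $Q$ equal cells. At most $L(M+2R+2)$ points of $\Lambda$ lie in $[-R,M+R]$. By (13), $(A/D')^d>Q^{L(M+2R+2)}$ for large $M$. So two of the signals have folded samples in the same cell at each of these points.

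Let $y$ be the midpoint of the common cell at these points, and let $y=0$ on the rest of $\Lambda$. On the rest of $\Lambda$, both signals are bounded by $Ae^{-N}\le\eta<\lambda$. Thus $y$ is within $\eta$ of both folded sequences everywhere. Any decoder errs by at least $D/2$ on one of the two signals. □

**The Critical Exponent.** Let $\gamma>1$. Since $\lceil\lambda/\eta\rceil\le2\lambda/\eta$, a worst-case error of at most $C\eta$ forces

$$\eta\le(2^{\gamma+1}C)^{1/(\gamma-1)}\,\lambda\,(\lambda/A)^{1/(\gamma-1)}.\tag{14}$$

The error guarantee of Theorem 2 is therefore impossible for every $\alpha<1/(\gamma-1)$. Whenever Lemma 2 applies, so is the guarantee of correct unfolding, because correct unfolding gives an error of order $\eta$.

### 4.2 Unknown Carriers

Fix an even $K$, a half-width $\Omega$, and a frequency limit $\Omega_0$. Let $\mathcal C_A$ be the class of real finite-energy signals with $\|g\|_\infty\le A$ whose spectrum lies in some $K$-band set (1) inside $[-\Omega_0,\Omega_0]$. The baseband waveforms may differ from band to band. We keep $\gamma=\pi L/(K\Omega T)$.

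**Corollary 1.** *Let $L\ge2K$ and $T<\pi/\Omega$, so that $\gamma>2$. For almost every $\tau\in[0,T)^L$ and every $\alpha>2/(\gamma-2)$, there are $c,C>0$ with the following property. If $A\ge\lambda$ and $\eta\le c\lambda(\lambda/A)^\alpha$, then any two signals in $\mathcal C_A$ consistent with the same data (4) differ by at most $C\eta$ in the uniform norm.*

*If $\Omega_0>2K\Omega$, this property fails for every $\tau$ and every $\alpha<2/(\gamma-2)$.*

*Proof.* Choose $\Omega_1>\Omega$ so close to $\Omega$ that $T<\pi/\Omega_1$ and $\alpha>1/(\gamma_1-1)$, where $\gamma_1=\pi L/(2K\Omega_1T)>1$. Round all carriers toward zero to multiples of $\Omega_1-\Omega$. This shows that the difference of two signals in $\mathcal C_A$ has spectrum in one of finitely many multiband sets, each a union of at most $2K$ intervals of length $2\Omega_1$. Each of these sets has at most $2K\le L$ aliases everywhere, and its ratio (2) is at least $\gamma_1$.

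If $g_1$ and $g_2$ are consistent with the same data, then $g_1-g_2$ is consistent with the zero data, with amplitude $2A$ and noise level $2\eta$. On the zero data, the decoder of Theorem 2 returns zero. Taking the worst constants over the finite family, and adjusting them for these factors of two, gives $\|g_1-g_2\|_\infty\le C\eta$.

For the converse, choose disjoint $K$-band sets $\Sigma^1,\Sigma^2\subseteq[-\Omega_0,\Omega_0]$. Take a real Schwartz function $\chi$ with $\widehat\chi=1$ on $\Sigma^1$ and $\widehat\chi=0$ on $\Sigma^2$, and put $C_0=1+\|\chi\|_1$. The union $\Sigma^1\cup\Sigma^2$ has ratio $\gamma/2$. For $0<\eta<\lambda$, apply Theorem 3 to this union with amplitude $A/(2C_0)$. The difference $f$ of the two resulting signals satisfies

$$\frac A{4C_0}\lceil\lambda/\eta\rceil^{-\gamma/2}\le\|f\|_\infty\le\frac A{C_0},\qquad f+w_1-w_2\in2\lambda\mathbb Z\ \text{ on }\Lambda.$$

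The signals $f*\chi$ and $f*\chi-f$ belong to $\mathcal C_A$, differ by $f$, and are consistent with the same data (4). As in (14), the bound $\|f\|_\infty\le C\eta$ forces $\eta\le C'\lambda(\lambda/A)^{2/(\gamma-2)}$. Letting $A/\lambda\to\infty$ excludes every smaller exponent. □

## 5 Conclusions

For finite-energy signals with $K$ known bands of equal width, amplitude folding requires no extra channels once the rate exceeds the Landau rate. The dynamic range affects only the memory of the decoder and the noise it tolerates. For almost all delays, the memory is logarithmic and the critical noise exponent is $1/(\gamma-1)$. Under the hypotheses of Corollary 1, unknown carriers replace $\gamma$ by $\gamma/2$.

Several questions remain open: the endpoint $\alpha=1/(\gamma-1)$, the exact exponent for equally spaced delays, explicit optimal delay vectors, and an efficient decoder for unknown carriers.
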